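# A characterization of the Pareto-mixture tail dependence function

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Pareto mixture multiplies the components of a random vector by powers of one common factor. Krupskii (2026) computed the stable tail dependence function of this model when the density of the factor is asymptotically Pareto. We determine all factors for which that formula is valid. Under three conditions on one pair of components, and with no prior assumption on the factor, the formula holds if and only if the survival function of the factor is regularly varying with index $-1$, provided a family of Mellin transforms has no common zero. None of these conditions can be omitted. We also show that the formula gives the weakest tail dependence that a factor with moment index one can produce. The results are applied to grouped-$t$ and skew-multivariate models.

## 1 Introduction

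Spatial data often contain simultaneous extremes that Gaussian random fields cannot reproduce. One remedy is to let a common random factor act on all locations (Krupskii et al., 2018). The resulting model is usually combined with separately fitted marginals, so only its copula is retained. It is therefore natural to ask what the tails of the copula reveal about the factor.

For a vector $\mathbf X$ with continuous marginals and copula $C_{\mathbf X}$, the joint upper tail is described by the stable tail dependence function
$$
\ell_{\mathbf X}(w_1,\dots,w_d)=\lim_{n\to\infty}n\{1-C_{\mathbf X}(1-w_1/n,\dots,1-w_d/n)\}. \tag{1}
$$
When the limit exists, it is convex and homogeneous of order one, and the convergence is locally uniform. The upper tail dependence coefficient of a pair is $\lambda_U=2-\ell_{X_1,X_2}(1,1)$.

Krupskii (2026) studied the model
$$
X_i=Z_iP^{1/\nu_i},\qquad i\in\{1,\dots,d\}, \tag{2}
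$$
where $\nu_i>0$ and the factor $P>0$ is independent of $\mathbf Z=(Z_1,\dots,Z_d)^\top$. Write $x^\pm=\max(\pm x,0)$, $Y_i=(Z_i^+)^{\nu_i}$ and $\zeta_i=\mathrm EY_i$. Proposition 1 of that paper assumes that $\mathbf Z$ has sufficiently light tails and that $P$ has a density $f_P$ such that $z^2f_P(z)$ is bounded and has a positive limit. Its conclusion can be written as $\ell_{\mathbf X}=\ell^*$, where
$$
\ell^*(w_1,\dots,w_d)=\int_0^\infty\Big[1-F_{\mathbf Z}\Big\{\Big(\frac{y\zeta_1}{w_1}\Big)^{1/\nu_1},\dots,\Big(\frac{y\zeta_d}{w_d}\Big)^{1/\nu_d}\Big\}\Big]\mathrm dy=\mathrm E\max_i\frac{w_iY_i}{\zeta_i}. \tag{3}
$$

Weaker sufficient conditions follow from the lemma of Breiman (1965). In particular, it is enough that the survival function $\bar F_P$ be regularly varying with index $-1$, written $\bar F_P\in\mathrm{RV}_{-1}$; see Ho and Dombry (2017, Propositions 2.2 and 2.11) and Engelke et al. (2019, Section 2.1). The latter paper and Dyszewski and Mikosch (2020) also treat products in which both terms have the same tail index. All these results start from an assumption on the tail of the factor.

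Less is known in the opposite direction. Hult and Lindskog (2002) showed that tail dependence and regular variation are equivalent for elliptical distributions, where the marginals agree up to location and scale. Jacobsen et al. (2009) determined when regular variation of a product implies regular variation of a factor, and Damek et al. (2014) gave multivariate extensions. These inverse theorems assume that the product is regularly varying. A limit such as (1) carries no direct information of this kind, since the marginals have been removed from it.

In this paper, we turn formula (3) into a necessary and sufficient condition. The factor $P$ is arbitrary, the vector $\mathbf Z$ need not belong to any parametric family, and its marginals may differ. We use the same tail condition on $\mathbf Z$ as Krupskii (2026), together with three conditions on a single pair. If (3) holds for that pair, we prove that the pair is regularly varying. Under a necessary condition on Mellin transforms, it follows that $\bar F_P\in\mathrm{RV}_{-1}$, and hence that (3) holds at all $d$ locations. We also prove that any limit (1) generated by a factor with moment index one satisfies $\ell_{\mathbf X}\le\ell^*$, and that the inequality can be strict.

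Section 2 contains the main results. Section 3 applies them to particular models and shows that each condition is needed. Section 4 discusses remaining questions, and the Appendix proves three lemmas.

## 2 Common-factor mixtures and their tail properties

### 2.1 The model and its assumptions

Throughout, $\mathbf X$ is given by (2), and $P$ is any positive random variable independent of $\mathbf Z$. It may be discrete or bounded. We write $f\asymp g$ if $f/g$ lies between two positive constants. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Assumption 1.** *For each $i$, the variable $Z_i$ is continuous, $\Pr(Z_i>0)>0$, and $\mathrm EY_i^{1+\delta}<\infty$ for some $\delta\in(0,1)$.*

This is equivalent to the conditions placed on $\mathbf Z$ by Krupskii (2026, Proposition 1). The next assumption concerns one pair, which we label $(1,2)$.

**Assumption 2.**

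*(a) The support of $(Z_1,Z_2)$ contains $(0,\infty)^2$.*

*(b) There is $\eta>0$ such that $\mathrm E(Y_i^{-\eta};Y_i>0)<\infty$ for $i=1,2$.*

*(c) The pair $(Z_1,Z_2)$ has $\lambda_U=0$.*

Part (b) holds whenever $Z_1$ and $Z_2$ have bounded densities near zero. Part (c) says that the tail dependence of $(X_1,X_2)$ is created by the factor.

We will also refer to the following condition, in which $0^{1+\mathrm i\theta}=0$:
$$
\text{for every }\theta\in\mathbb R\text{ there are }w_1,w_2\ge0\text{ with }\ \mathrm E\{\max(w_1Y_1,w_2Y_2)\}^{1+\mathrm i\theta}\ne0. \tag{4}
$$
It holds, for example, if $\mathrm EY_1^{1+\mathrm i\theta}$ never vanishes.

### 2.2 Tail properties

The following proposition is our main result.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and consider the statements:*

*(i) $\bar F_P\in\mathrm{RV}_{-1}$;*

*(ii) $\ell_{\mathbf X}$ exists and equals $\ell^*$;*

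*(iii) $\ell_{X_1,X_2}$ exists and equals $\ell^*(\cdot,\cdot,0,\dots,0)$;*

*(iv) there is $U\in\mathrm{RV}_{-1}$ such that, for all $w_1,w_2\ge0$,*
$$
\lim_{x\to\infty}\frac{\Pr\{P\max(w_1Y_1,w_2Y_2)>x\}}{U(x)}=\mathrm E\max(w_1Y_1,w_2Y_2).
$$

*(a) For every $P$, we have* (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) $\Leftrightarrow$ (iv).

*(b) If (4) holds, the four statements are equivalent for every $P$.*

*(c) If (4) fails, there is a factor $P$ that satisfies* (iii) *but not* (i).

The implication (i) $\Rightarrow$ (ii) is the known consequence of Breiman's lemma. The central new step is (iii) $\Rightarrow$ (iv). Once it is available, parts (b) and (c) follow by the method of Jacobsen et al. (2009).

We first set up this step. Multiplying $Z_1$ and $Z_2$ by positive constants affects neither the assumptions nor the statements. We may therefore assume that
$$
\mathrm E_+Y_1=\mathrm E_+Y_2=1,
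$$
where $\mathrm E_+$ is the conditional expectation given $Y_1Y_2>0$. Put
$$
S=\ln P,\quad V_i=\ln Y_i\in[-\infty,\infty),\quad W_i=S+V_i,\quad \bar F(x)=\Pr(S>x),\quad G_i(x)=\Pr(W_i>x).
$$
The functions $G_1,G_2$ are positive and continuous. Statement (iii) gives, as $x_1,x_2\to\infty$,
$$
\Pr(W_1>x_1,W_2>x_2)=\Lambda\{G_1(x_1),G_2(x_2)\}+o\{G_1(x_1)+G_2(x_2)\}, \tag{5}
$$
where $\Lambda(w_1,w_2)=\mathrm E\min(w_1Y_1/\zeta_1,w_2Y_2/\zeta_2)$.

In the next three lemmas, Assumptions 1 and 2 and statement (iii) are in force. Their proofs are in the Appendix.

**Lemma 1.** *For every $\varepsilon>0$ there is $K$ such that, for all $x_1,x_2$,*
$$
\Pr\{W_1>x_1,\ W_2>x_2,\ S\le\max(x_1,x_2)-K\}\le\varepsilon\{G_1(x_1)+G_2(x_2)\}. \tag{6}
$$
*Moreover, on the whole real line,*
$$
\bar F(x-1)\le C\bar F(x),\qquad G_1\asymp G_2\asymp\bar F. \tag{7}
$$

Convergence of monotone functions will mean convergence at the continuity points of the limit. Let $\mathcal K$ be the set of nonincreasing right-continuous functions $g:\mathbb R\to(0,\infty)$ that are limits of $c_n\bar F(z_n+\cdot)$ for some $z_n\to\infty$ and $c_n>0$. This set is invariant under translations and positive multiples. By (7), Helly's theorem and a diagonal argument, every sequence in $\mathcal K$ whose values at zero are bounded away from $0$ and $\infty$ has a subsequence converging in $\mathcal K$.

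**Lemma 2.** *Let $c_n\bar F(z_n+\cdot)\to g\in\mathcal K$, and put $g_i(x)=\mathrm E_+g(x-V_i)$. Then $c_nG_i(z_n+x)\to\zeta_ig_i(x)$ for all $x$ and $i=1,2$. For all $x_1,x_2$,*
$$
\mathrm E_+\{g(x_1-V_1)-g(x_2-V_2)\}^+=\mathrm E_+\{g_1(x_1)Y_1-g_2(x_2)Y_2\}^+. \tag{8}
$$

Equation (8) is nonlinear in $g$, because the unknown marginals enter its right-hand side. The next lemma identifies these marginals.

**Lemma 3.** *For every $g\in\mathcal K$ there is $a>0$ such that $g_1(x)=g_2(x)=ae^{-x}$ for all $x$.*

**Proof of Proposition 1:** (a) Assume (i). For $w_i>0$, choose $x_i=x_i(n)$ with $\Pr(PY_i>x_i)=w_i/n$. Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) give $\bar F_P(x/y)\le C(1+y^{1+\delta})\bar F_P(x)$ for all $y>0$ and all large $x$. Hence $\bar F_P(x_i/Y_i)/\bar F_P(x_i)\to Y_i$ in $L^1$, and $n\bar F_P(x_i)\to w_i/\zeta_i$. The expression in (1) equals $n\mathrm E\max_i\bar F_P(x_i/Y_i)$, which therefore tends to $\ell^*(w_1,\dots,w_d)$. This proves (ii), and (iii) is a special case of (ii).

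Assume (iv), and choose $x_n$ with $nU(x_n)\to1$. The event $\{PY_i>x_n\zeta_i/w_i\}$ has probability $w_i/n+o(1/n)$. The union of these events over $i=1,2$ has probability $\ell^*(w_1,w_2,0,\dots,0)/n+o(1/n)$. Since copulas are Lipschitz, (iii) follows.

Assume (iii). Take any $z_n\to\infty$ and put $c_n=\zeta_1/G_1(z_n)$. By (7), a subsequence of $c_n\bar F(z_n+\cdot)$ converges to some $g\in\mathcal K$. Lemma 2 gives $g_1(0)=1$, so $g_1(x)=g_2(x)=e^{-x}$ by Lemma 3. As the sequence was arbitrary,
$$
\zeta_1G_i(z+x)/G_1(z)\to\zeta_ie^{-x}\qquad\text{as }z\to\infty .
$$
Together with (5) and inclusion–exclusion, this gives (iv) with $U(x)=G_1(\ln x)/\zeta_1$.

(b) Assume (iv), and hence (iii). By (7), $\bar F_P\asymp U$ near infinity. Let $g$ be a subsequential limit of $\bar F(z+\cdot)/U(e^z)$ as $z\to\infty$. Then $q(x)=e^xg(x)$ is bounded.

Put $M=\ln\max(w_1Y_1,w_2Y_2)$, which has no atoms in $\mathbb R$. Potter's bounds for $U$ allow us to apply dominated convergence in (iv), giving
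$$
\mathrm E\{e^Mq(x-M);M>-\infty\}=\mathrm Ee^M,\qquad x\in\mathbb R .
$$
Thus $(q-1)*\sigma_w=0$ for each of the finite measures $\sigma_w(\mathrm dv)=e^v\Pr(M\in\mathrm dv)$.

Wiener's theorem states that a closed translation-invariant subspace of $L^1(\mathbb R)$ is the whole space if its Fourier transforms have no common zero (Rudin, 1991, Theorem 9.4). The subspace $\{f:(q-1)*f=0\}$ contains the convolution of each $\sigma_w$ with a normal density, so the theorem applies by (4). Hence $q=1$. All subsequential limits equal $e^{-x}$, so $\bar F_P\sim U$ and (i) holds.

(c) Suppose that (4) fails at $\theta$, which is necessarily nonzero. Let $\Pr(S>x)=e^{-x}(1+\varepsilon\sin\theta x)$ for $x\ge0$, where $0<\varepsilon<1/(1+|\theta|)$. Then (i) fails. With $M$ as above,
$$
e^x\Pr(S+M>x)=\mathrm Ee^M+\varepsilon\,\mathrm{Im}\{e^{\mathrm i\theta x}\,\mathrm Ee^{(1-\mathrm i\theta)M}\}+o(1)=\mathrm Ee^M+o(1).
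$$
So (iv) holds with $U(x)=1/x$, and (iii) follows. $\Box$

*Remark 1:* Assumption 2(c) is used only in Lemma 1. It can be replaced by the requirement that, for some $p>0$,
$$
\mathrm E(Y_1^p+Y_2^p)<\infty\qquad\text{and}\qquad\bar F_P(x/y)\le Cy^p\bar F_P(x)\quad\text{for all }x>0,\ y\ge1. \tag{9}
$$
Indeed, (7) is then immediate, and (6) follows from $\Pr(W_i>x,V_i>K)\le C\bar F(x)\mathrm E(Y_i^p;V_i>K)$. Thus Proposition 1 also covers tail dependent $\mathbf Z$, within the class of factors satisfying (9).

*Remark 2:* Replacing $P$ by $P^\beta$ and $\nu_i$ by $\beta\nu_i$ leaves $\mathbf X$ unchanged. Proposition 1 therefore characterizes $\bar F_P\in\mathrm{RV}_{-\beta}$ for every $\beta>0$, with $Y_i^\beta$ in place of $Y_i$ throughout.

*Remark 3:* Suppose that $Y_1,Y_2>0$ and that (4) fails at $\theta$. With $z=1+\mathrm i\theta$, we get $\mathrm E\min(Y_1,wY_2)^z=0$ for all $w>0$. Integrating against $w^{-s-1}\mathrm dw$ gives
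$$
\mathrm E(Y_1^{z-s}Y_2^s)=0,\qquad 0<s<1. \tag{10}
$$
By uniqueness of Laplace transforms, $\mathrm E(Y_1^z\mid Y_1/Y_2)=0$ almost surely. This gives a convenient way to verify (4).

We next ask what happens when the factor has the correct tail index but an irregular tail. Say that $P$ has *moment index one* if $\mathrm EP^\beta$ is finite for $0<\beta<1$ and infinite for $\beta>1$.

**Proposition 2.** *Let Assumption 1 hold and let $P$ have moment index one. If $\ell_{\mathbf X}$ exists, then $\ell_{\mathbf X}\le\ell^*$.*

**Proof of Proposition 2:** Fix $w_i>0$, and put $M_i=V_i+\ln(w_i/\zeta_i)$ and $M=\max_iM_i$. Given $\varepsilon>0$, there is $x_0$ such that
$$
\Pr(S+M>x)\ge(1-\varepsilon)\,\ell_{\mathbf X}\{\Pr(S+M_1>x),\dots,\Pr(S+M_d>x)\},\qquad x\ge x_0 .
$$
For $0<\xi<\delta$ and $A>0$, let $\chi(x)=\min\{e^{(1+\xi)x},Ae^{(1-\xi)x}\}$, with $\chi(-\infty)=0$. Integrate the last inequality against $\mathrm d\chi(x)$. Since $\ell_{\mathbf X}$ is convex and homogeneous,
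$$
\mathrm E\chi(S+M)\ge(1-\varepsilon)\,\ell_{\mathbf X}\{\mathrm E\chi(S+M_1),\dots,\mathrm E\chi(S+M_d)\}-d\,e^{(1+\xi)x_0}.
$$
We have $e^{v-\xi|v|}\le\chi(x+v)/\chi(x)\le e^{v+\xi|v|}$. Also, $\mathrm E\chi(S)$ is finite and tends to infinity with $A$. Dividing by it and letting $A\to\infty$, we find
$$
\mathrm Ee^{M+\xi|M|}\ge(1-\varepsilon)\,\ell_{\mathbf X}\big(\mathrm Ee^{M_1-\xi|M_1|},\dots,\mathrm Ee^{M_d-\xi|M_d|}\big),
$$
where each exponential is zero when its variable equals $-\infty$. Let $\xi\to0$ and $\varepsilon\to0$. $\Box$

Propositions 1 and 2 together give an extremal description of regular variation.

**Corollary 1.** *Let Assumptions 1 and 2 and condition (4) hold. Among factors of moment index one for which $\ell_{\mathbf X}$ exists, the pointwise largest limit is $\ell^*$. It is attained exactly when $\bar F_P\in\mathrm{RV}_{-1}$.*

## 3 Special cases

### 3.1 Gaussian components

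Let $\mathbf Z$ be standard multivariate normal with correlation matrix $\boldsymbol\Omega$ and $|\Omega_{12}|<1$. Then $\ell^*$ is the stable tail dependence function of the grouped-$t$ copula (Krupskii, 2026, Section 3.1). Assumptions 1, 2(a) and 2(b) are clear, and 2(c) is due to Sibuya (1960). Condition (4) holds because
$$
\mathrm EY_1^z=\pi^{-1/2}\,2^{\nu_1z/2-1}\,\Gamma\{(\nu_1z+1)/2\}\neq0\qquad\text{for }\operatorname{Re}z=1.
$$
Hence, for arbitrary $\nu_1,\dots,\nu_d$, model (2) has this grouped-$t$ limit if and only if $\bar F_P\in\mathrm{RV}_{-1}$.

### 3.2 Skew-multivariate components

Let $\mathbf Z^*$ be normal as in Section 3.1. Krupskii (2026, Section 3.2) takes $\mathbf Z=\exp(\mathbf Z^*+\boldsymbol\alpha\mathcal Z_\tau)$, where $\mathcal Z_\tau$ is an independent standard normal variable conditioned to exceed $-\tau$. Assumptions 1, 2(a) and 2(b) are again clear.

For 2(c), note that the conditional density of $\ln Z_2$ given $(Z_1^*,\mathcal Z_\tau)$ is bounded by a constant. Therefore
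$$
\Pr(\ln Z_1>u_1,\ln Z_2>u_2)\le C\varepsilon\Pr(\ln Z_1>u_1)+\Pr(\ln Z_2>u_2+\varepsilon).
$$
The variable $\ln Z_2$ has a log-concave density and all exponential moments, so its hazard rate increases to infinity. The last term is thus $o\{\Pr(\ln Z_2>u_2)\}$ for each $\varepsilon>0$, and $\lambda_U=0$.

Put $a_i=\alpha_i\nu_i$, and let $\Phi$ be the standard normal distribution function, extended to an entire function. The expectation in (10) is a nonzero multiple of $\Phi\{\tau+a_1z+(a_2-a_1)s\}$. If $a_1\ne a_2$, it cannot vanish for all $s\in(0,1)$. In that case, the extremal extended skew-normal limit $\ell^*$ arises if and only if $\bar F_P\in\mathrm{RV}_{-1}$.

If $a_1=a_2=a$, every expectation in (4) contains the factor $\Phi(\tau+a+\mathrm ia\theta)$. Condition (4) then fails exactly when $a\ne0$ and $\tau+a$ is the real part of a complex zero of $\Phi$. Outside this countable set of values of $\tau+a$, the same characterization holds.

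Krupskii (2026, Section 3.3) also considers $\mathbf Z=\exp(\mathbf Z^*+\boldsymbol\alpha\mathcal E_0)$ with $\mathcal E_0$ standard exponential. If $0<a_i<1$ for all $i$, then Assumptions 1, 2(a) and 2(b) hold, and $\mathrm EY_1^z=e^{\nu_1^2z^2/2}/(1-a_1z)\ne0$ for $\operatorname{Re}z=1$. By Remark 1, the characterization is valid among factors satisfying (9).

### 3.3 A mixture with stronger tail dependence

Let $N_1,N_2$ be standard normal and $\mathcal E$ standard exponential, all independent. The integer part $\lfloor\mathcal E\rfloor$ is independent of $\mathcal E-\lfloor\mathcal E\rfloor$. The map $\varphi(u)=u+\sin(2\pi u)/7$ is increasing and commutes with integer shifts. Take $d=2$, $\nu_1=\nu_2=1$ and
$$
P=e^{\lfloor\mathcal E\rfloor},\qquad Z_i=\exp\{\varphi(\mathcal E-\lfloor\mathcal E\rfloor+N_i)\}.
$$
Assumptions 1 and 2 hold; for 2(c), use $\Pr(N_1>u-1)^2=o\{\Pr(N_1>u)\}$. The factor has moment index one.

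Since $\ln X_i=\varphi(\mathcal E+N_i)$, the copula of $\mathbf X$ is exactly that of $(\mathcal E+N_1,\mathcal E+N_2)$. So $\ell_{\mathbf X}$ exists and is of Hüsler–Reiss form (Krupskii et al., 2018). However, $e^x\Pr(\ln X_1>x)\sim\exp\{1/2+x-\varphi^{-1}(x)\}$, and the right-hand side is periodic and nonconstant. Thus (iv) fails.

Propositions 1 and 2 give $\ell_{\mathbf X}\le\ell^*$ and $\ell_{\mathbf X}\ne\ell^*$. In particular, statement (iii) cannot be weakened to the existence of some limit with tail dependence.

### 3.4 Mixtures that violate Assumption 2

Take $d=2$, $\nu_1=\nu_2=1$ and $\mathbf Z=R\,(e^{-D^-},e^{-D^+})^\top$, where $R>0$ and $(R,D)$ has the same law as $(R,-D)$. Each example below satisfies Assumption 1 and two parts of Assumption 2. Each also satisfies (4) by Remark 3, since $\mathrm E(R^{1+\mathrm i\theta}\mid D)$ does not vanish almost surely. In each, (iii) holds while (i) and (iv) fail.

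*Without 2(a).* Let $\ln R$ be standard normal and let $D=\pm1$ be independent of it. Take $\Pr(S>x)=e^{-x}\{1+\sin(2\pi x)/8\}$ for $x\ge0$. Then $J(x)=\Pr(S+\ln R>x)$ is asymptotic to $e^{-x}$ times a nonconstant positive function of period one, so $J(x+1)\sim J(x)/e$. We have $2G_i(x)=J(x)+J(x+1)$ and
$$
2\Pr(W_1>x_1,W_2>x_2)=\min\{J(x_1),J(x_2+1)\}+\min\{J(x_1+1),J(x_2)\}.
$$
These identities give (5), and hence (iii). The marginals are not regularly varying.

For the other two examples, let $D$ have density $f$, and put $m_w(r)=\max(w_1e^{-r^-},w_2e^{-r^+})$. If $\mathrm E(R\mid D=r)f(r)$ is proportional to $k(r)$, then
$$
\ell^*(w_1,w_2)=\int m_w(r)k(r)\,\mathrm dr\Big/\int e^{-r^-}k(r)\,\mathrm dr .
$$
The argument for (iv) $\Rightarrow$ (iii), applied to $(X_1^2,X_2^2)$, shows that $\ell_{\mathbf X}$ equals the same function if, for all $w_1,w_2\ge0$,
$$
x^2\Pr\{\max(w_1X_1,w_2X_2)>x\}\to C\int m_w(r)^2k(2r)\,\mathrm dr. \tag{11}
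$$

*Without 2(b).* Put $k(r)=1/(1+r^2)$ and $\sigma(r)=k(2r)/k(r)\in[1/4,1]$. Let $f$ be proportional to $k/\sigma$, and let $R=\sigma(D)e^N$ with $N$ an independent standard normal variable. Then (11) holds for $\bar F_P(x)=x^{-2}$, $x\ge1$. Assumption 2(c) holds because $0\le-\ln\sigma(r)\le3r^2$ gives, for large $u$,
$$
\Pr(V_1>u,V_2>u)\le Cu^{-1}\Pr(N>u),\qquad\Pr(V_1>u)\ge cu^{-1/2}\Pr(N>u).
$$

*Without 2(c).* Let $f=k$ be the standard normal density, and let
$$
\Pr(R>x\mid D)=e^{-3D^2/2}(1+x)^{-2}+(1-e^{-3D^2/2})e^{-x}.
$$
Then $\mathrm E(R\mid D)=1$ and $e^{-3r^2/2}k(r)=k(2r)$. So (11) holds with the constant factor $P=1$.

## 4 Conclusion

Under Assumptions 1 and 2 and condition (4), the Pareto-mixture formula (3) holds precisely for the factors that are regularly varying with index $-1$. The tail of one bivariate copula then fixes the tail index of the factor and the limiting dependence at all locations. Other factors with moment index one may have an extreme-value limit, but that limit has stronger dependence.

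Two questions remain. Our proof uses the whole function $\ell_{X_1,X_2}$, and we have not determined for which $\mathbf Z$ finitely many of its values suffice. It would also be useful to describe, for a given $\mathbf Z$, all the limits below $\ell^*$ that irregular factors can generate.

## A Appendix

### A.1 Proof of Lemma 1

Put $u=G_1(x_1)+G_2(x_2)$. By Assumption 2(c), there is $K_0$ such that
$$
\Pr(V_1>v_1,V_2>v_2)\le\tfrac\varepsilon2\{\Pr(V_1>v_1)+\Pr(V_2>v_2)\},\qquad v_1,v_2\ge K_0 .
$$
Conditioning on $S$ shows that the part of the event in (6) with $S\le\min(x_1,x_2)-K_0$ has probability at most $\varepsilon u/2$.

Since $G_i(x_i)\ge\bar F(x_i-K_0)\Pr(V_i>K_0)$, we have $\bar F\{\min(x_1,x_2)-K_0\}\le C_0u$, where $C_0=1/\min_i\Pr(V_i>K_0)$. On the event in (6), $\max(V_1,V_2)>K$. By independence, the remaining part has probability at most $C_0u\Pr\{\max(V_1,V_2)>K\}$. This is below $\varepsilon u/2$ for large $K$, which proves (6).

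Let $G=\max(G_1,G_2)$. For large $x$, choose $x_1,x_2$ with $\max(x_1,x_2)=x$ and $G_1(x_1)=G_2(x_2)=G(x)$. Both tend to infinity with $x$. Applying (5), and (6) with $\varepsilon=\Lambda(1,1)/4>0$, we find
$$
\bar F(x-K)\ge cG(x)\ge c\Pr(V_1>K+1)\,\bar F(x-K-1)
$$
for large $x$. Hence $\bar F$ is positive, $\bar F(x-1)\le C\bar F(x)$, and $G\le C\bar F$. These bounds extend to all $x$ because $\bar F$ is bounded below on each left half-line. Finally, $G_i\ge\Pr(V_i>0)\bar F$. $\Box$

### A.2 Proof of Lemma 2

Let $p_+=\Pr(Y_1Y_2>0)$. Fix $x_1,x_2$ and put $x^*=\max(x_1,x_2)$. By (7), the sequences $c_nG_i(z_n+x_i)$ are bounded away from $0$ and $\infty$. The variables $V_i$ have no atoms in $\mathbb R$. So, for $K$ outside a countable set, bounded convergence gives
$$
\begin{aligned}
&c_n\Pr(W_1>z_n+x_1,\ W_2>z_n+x_2,\ S>z_n+x^*-K)\\
&\qquad\to p_+\mathrm E_+\min\{g(x_1-V_1),g(x_2-V_2),g(x^*-K)\}.
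\end{aligned}
$$
Letting $K\to\infty$ and using (6), we obtain
$$
c_n\Pr(W_1>z_n+x_1,W_2>z_n+x_2)\to p_+\mathrm E_+\min\{g(x_1-V_1),g(x_2-V_2)\}. \tag{12}
$$

Pass to any subsequence along which $c_nG_1(z_n+x_1)$ has a limit $\gamma$. By (5), the limit in (12) is at most $\Lambda(\gamma,\infty)=p_+\gamma/\zeta_1$. Letting $x_2\to-\infty$ gives $g_1(x_1)\le\gamma/\zeta_1$.

For the reverse inequality, fix $w>0$. Since $c_n\to\infty$, there are $z_n'\to\infty$ with $c_nG_2(z_n')=w$ for large $n$. Applying (5) and (6) at $(z_n+x_1,z_n')$ gives
$$
\begin{aligned}
\Lambda(\gamma,w)&\le\varepsilon(\gamma+w)+\limsup_n c_n\Pr(W_1>z_n+x_1,\ Y_2>0,\ S>z_n+x_1-K)\\
&\le\varepsilon(\gamma+w)+p_+g_1(x_1),
\end{aligned}
$$
where the second line uses bounded convergence as before. Let $\varepsilon\to0$ and then $w\to\infty$. We conclude that $\gamma=\zeta_1g_1(x_1)$. The same argument applies to $G_2$.

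Now (5) and (12) give
$$
\mathrm E_+\min\{g(x_1-V_1),g(x_2-V_2)\}=\mathrm E_+\min\{g_1(x_1)Y_1,g_2(x_2)Y_2\}.
$$
Subtracting both sides from $\mathrm E_+g(x_1-V_1)=\mathrm E_+\{g_1(x_1)Y_1\}$ yields (8). $\Box$

### A.3 Proof of Lemma 3

The proof uses three classical devices. The selection in Step 2 is a form of the Pólya peaks of Drasin and Shea (1972). Integrating a convolution inequality, as in Step 3, is familiar from Essén (1963) and Drasin and Shea (1976). The choice of a maximizing point in Step 4 is F. Riesz's rising sun argument.

For $g\in\mathcal K$, put
$$
q(x)=e^xg(x),\qquad q_i(x)=e^xg_i(x)=\mathrm E_+\{Y_iq(x-V_i)\}.
$$
We must show that $q_1$ and $q_2$ equal the same constant. By Lemmas 1 and 2, uniformly over $\mathcal K$,
$$
q_i\asymp q,\qquad|\ln q(x+s)-\ln q(x)|\le C(1+|s|). \tag{13}
$$
On $\{Y_1Y_2>0\}$, let $D=V_1-V_2$. Its support is $\mathbb R$ by Assumption 2(a). Since $g$ is nonincreasing, equation (8) at $(x,x-t)$ becomes
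$$
\mathrm E_+\{Y_1q(x-V_1)-e^tY_2q(x-t-V_2);D\ge t\}=\mathrm E_+\{q_1(x)Y_1-q_2(x-t)e^tY_2\}^+. \tag{14}
$$

**Step 1: the tail of $D$.** Define
$$
b(t)=\mathrm E_+(Y_1;D\ge t),\qquad b_0(t)=\mathrm E_+(Y_1-e^tY_2)^+,\qquad\psi(t)=-\ln b(t).
$$
By Hölder's inequality and Assumptions 1 and 2(b), $\mathrm E_+(Y_1^{1+\gamma}Y_2^{-\gamma})<\infty$ for some $\gamma>0$. Thus
$$
0<(1-e^{-1})b(t+1)\le b_0(t)\le b(t)\le Ce^{-\gamma t}. \tag{15}
$$
The function $\psi$ is nonnegative, nondecreasing and lower semicontinuous, and $\liminf_{t\to\infty}\psi(t)/t\ge\gamma$. Consequently, if $u>1$ and $0<v<u$, then
$$
\psi(ut-C)\le v\psi(t)+C\quad\text{cannot hold for all large }t. \tag{16}
$$
Otherwise $\psi(u't)\le v'\psi(t)$ for large $t$, with some $u'>\max(1,v')$, and iteration would give $\liminf\psi(t)/t=0$.

Let $\mathrm E_t(\cdot)=\mathrm E_+(Y_1\,\cdot\,;D\ge t)/b(t)$, which is an expectation under a probability measure. Put $\rho=1/(1+\eta)<1$. Since $Y_1e^{V_1^-/\rho}=\max(Y_1,Y_1^{-\eta})$, we have $\mathrm E_te^{V_1^-/\rho}\le Ce^{\psi(t)}$. Jensen's inequality gives
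$$
\mathrm E_tV_1^-\le\rho\psi(t)+C,\qquad\ln\mathrm E_te^{\theta V_1^-}\le\theta\rho\psi(t)+C\quad(0<\theta\le1/\rho). \tag{17}
$$

Fix $\rho_1\in(\rho,1)$. Call $t$ *admissible* if there is $\lambda\ge\gamma/4$ such that
$$
\psi(t+s)\ge\psi(t)+\lambda s\quad\text{for all }s\ge0,\qquad\rho\psi(t)\le\rho_1\lambda t. \tag{18}
$$
There are arbitrarily large admissible values. To see this, choose $\xi\in(0,1/2)$ with $\rho(1+\xi)\le\rho_1(1-\xi)$. For large $t_0$, let $\lambda_1=\inf_{u\ge t_0}\psi(u)/u\ge\gamma/2$, and choose $t_1\ge t_0$ with $\psi(t_1)\le(1+\xi)\lambda_1t_1$. Put $\lambda=(1-\xi)\lambda_1$. The function $\psi(u)-\lambda u$ tends to infinity, so it attains its minimum over $[t_1,\infty)$ at some $t$. This gives the first inequality in (18). The second follows from $\psi(t)\le\psi(t_1)+\lambda(t-t_1)\le(1+\xi)\lambda_1t$.

**Step 2: $q$ neither grows nor decays exponentially.** We prove that, for every $\xi>0$ and uniformly over $\mathcal K$,
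$$
|\ln q(x+s)-\ln q(x)|\le\xi|s|+C_\xi. \tag{19}
$$
Write
$$
r(x,t)=t+\ln\frac{q(x-t)}{q(x)},\qquad I(x,t)=\ln\mathrm E_t\frac{q(x-V_1)}{q(x)},
$$
so that $\mathrm E_+\{g(x-V_1);D\ge t\}=g(x)b(t)e^{I(x,t)}$. At $(x,x-t)$, the left-hand side of (8) is at most this quantity. By (13) and (15), the right-hand side is at least $cg(x)b\{r(x,t)+C\}$. Hence
$$
\psi(t)-I(x,t)\le\psi\{r(x,t)+C\}+C. \tag{20}
$$

Suppose in addition that there is $T>0$ with $g(z-T)\ge2g(z)$ for all $z$ and all $g\in\mathcal K$. On $\{D\ge t\}$ we then have $g(x-T-V_1)-g(x-t-V_2)\ge g(x-V_1)$. So at $(x-T,x-t)$ the left-hand side of (8) is at least $g(x)b(t)e^{I(x,t)}$. The right-hand side is at most $Cg(x)b\{r(x,t)-C\}$. In this case,
$$
\psi\{r(x,t)-C\}\le\psi(t)-I(x,t)+C. \tag{21}
$$

Let $f$ stand for either $\ln q$ or $-\ln q$. The sequence $\omega_n=\sup_{g\in\mathcal K}\{f(n)-f(0)\}$ is subadditive, so $\theta=\lim\omega_n/n=\inf\omega_n/n$ exists. It is finite by (13). To prove (19), it suffices to show that $\theta\le0$ for both choices of $f$.

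Suppose that $\theta>0$, and choose $\theta',\theta''$ with $\rho\theta''<\theta'<\theta<\theta''$. We claim that some $g\in\mathcal K$ satisfies
$$
f(-s)-f(0)\le C-\theta's,\qquad f(s)-f(0)\le C+\theta''s,\qquad s\ge0. \tag{22}
$$
The second bound holds throughout $\mathcal K$. For the first, choose $g^{(n)}\in\mathcal K$ whose function $f_n$ satisfies $f_n(n)-f_n(0)\ge\theta n-1$. Let $k_n$ maximize $f_n(k)-\theta'k$ over $k\in\{0,\dots,n\}$. The maximum exceeds $f_n(0)$ by at least $(\theta-\theta')n-1$, so $k_n\to\infty$ by (13). By (13) again, any subsequential limit of $g^{(n)}(k_n+\cdot)/g^{(n)}(k_n)$ satisfies the first bound. For this $g$, we have $f(-V_1)-f(0)\le C+\theta''V_1^-$.

First take $f=\ln q$. Here $\theta\le1$, because the functions in $\mathcal K$ are nonincreasing, so $\rho\theta''<\theta'<1$. By (22) and (17), for $t\ge0$,
$$
r(0,t)\le(1-\theta')t+C,\qquad I(0,t)\le\rho\theta''\psi(t)+C .
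$$
Then (20) gives $(1-\rho\theta'')\psi(t)\le\psi\{(1-\theta')t+C\}+C$. This contradicts (16) with $u=1/(1-\theta')$ and $v=1/(1-\rho\theta'')$. So $\theta\le0$. In particular, $g(x+s)\le Ce^{-s/2}g(x)$ for $s\ge0$, uniformly over $\mathcal K$. The number $T$ therefore exists, and (21) holds from now on.

Next take $f=-\ln q$. By (22), Jensen's inequality and (17), for $t\ge0$,
$$
r(0,t)\ge(1+\theta')t-C,\qquad-I(0,t)\le\rho\theta''\psi(t)+C .
$$
Then (21) gives $\psi\{(1+\theta')t-C\}\le(1+\rho\theta'')\psi(t)+C$, which again contradicts (16). This proves (19).

**Step 3: $q$ is comparable to a nonincreasing function.** Let $\Xi=q_1(x)Y_1-q_2(x-t)e^tY_2$, and define
$$
\Delta_t(x)=\mathrm E_+\Xi^+-\mathrm E_+(\Xi;D\ge t)\ge0 .
$$
The sign of $\Xi$ is that of $D-t-\ln\{q_2(x-t)/q_1(x)\}$. Since $D$ has full support, $\Delta_t(x)=0$ if and only if $q_1(x)=q_2(x-t)$.

By (14), $\Delta_t=q*\pi_t$, where the signed measure $\pi_t$ is given by
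$$
\begin{aligned}
\int\phi\,\mathrm d\pi_t={}&\mathrm E_+\{Y_1\phi(V_1)-e^tY_2\phi(t+V_2);D\ge t\}\\
&-b(t)\,\mathrm E_+\{Y_1\phi(V_1)\}+\mathrm E_+(e^tY_2;D\ge t)\,\mathrm E_+\{Y_2\phi(t+V_2)\}.
\end{aligned}
$$
This measure does not depend on $g$. It has no atoms, has total mass zero, and satisfies $\int e^{\delta|v|}|\pi_t|(\mathrm dv)\le Ce^{2|t|}$. With $\mu_i=\mathrm E_+(Y_iV_i)$, its first moment is
$$
\kappa_t=\mathrm E_+\big[Y_1\{V_1-\mu_1-e^{t-D}(V_2-\mu_2)\};D\ge t\big].
$$

We show that some $\kappa_t$ is positive. Under the weight $Y_1$, both $|V_1|$ and $D^+$ have a finite exponential moment. Fubini's theorem and (17) therefore give
$$
\begin{aligned}
\kappa_t+\int_t^\infty\kappa_u\,\mathrm du&=\mathrm E_+\big[Y_1\{(V_1-\mu_1)(D-t)+D-\mu_1+\mu_2\};D\ge t\big]\\
&\ge b(t)(t-C)-\int_t^\infty e^{-\psi(u)}\{\rho\psi(u)+C\}\,\mathrm du .
\end{aligned}
$$
The function $z\mapsto e^{-z}(\rho z+C)$ decreases for $z\ge1$. For large admissible $t$, (18) bounds the last integral by
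$$
b(t)\int_0^\infty e^{-\lambda s}\{\rho\psi(t)+\rho\lambda s+C\}\,\mathrm ds\le b(t)(\rho_1t+C).
$$
Since $\rho_1<1$, we get $\kappa_t+\int_t^\infty\kappa_u\,\mathrm du>0$ for large admissible $t$. Hence $\kappa_{t_*}>0$ for some $t_*$.

Put $\pi=\pi_{t_*}+\varepsilon\int\pi_te^{-t^2}\mathrm dt$, with $\varepsilon>0$ so small that $\kappa=\int v\,\pi(\mathrm dv)>0$. Let $\Pi(v)=\pi\{(v,\infty)\}$. Then $|\Pi(v)|\le Ce^{-\delta|v|}$ and $\int\Pi(v)\,\mathrm dv=\kappa$. Define
$$
\Delta=q*\pi\ge0,\qquad L=q*\Pi .
$$
By (19) with $\xi=\delta/2$, these convolutions converge absolutely and $|L|\le Cq$. Dominated convergence shows that $q_i(x)$, $\Delta(x)$ and $L(x)$ are continuous in $x$ and in $g\in\mathcal K$. Fubini's theorem gives $L'=-\Delta$, so $L$ is nonincreasing.

We will use an elementary averaging identity. If $q$ is bounded and $\sigma$ is a finite signed measure with a finite absolute first moment, then, uniformly in $x$,
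$$
\frac1n\int_x^{x+n}q*\sigma=\frac{\sigma(\mathbb R)}n\int_x^{x+n}q+O(1/n). \tag{23}
$$
It yields the following implication:
$$
\Delta(x)=0\text{ for some }x\quad\Longrightarrow\quad q_1\equiv q_2\equiv L/\kappa\equiv a\text{ for some }a>0. \tag{24}
$$
Indeed, if $\Delta(x)=0$, then $q_2(x-t)=q_1(x)$ for almost all $t$. So $q_2$ is a constant $a$, and $q$ is bounded by (13). Applying (23) to $q_2$ and to $L$ shows that all averages of $L$ over intervals of length $n$ equal $\kappa a+O(1/n)$. Since $L$ is monotone, $L\equiv\kappa a$. Then $\Delta\equiv0$, and so $q_1\equiv a$.

The set $\mathcal K_1=\{g\in\mathcal K:q_1(0)=1\}$ is sequentially compact. On its closed subset where $L(0)\le0$, (24) shows that $\Delta(0)>0$, so $\Delta(0)\ge c$ there. By translation and scaling,
$$
-L'(x)\ge cq_1(x)\ge c'|L(x)|\qquad\text{whenever }L(x)\le0 .
$$
If $L(x_0)\le0$ for some $g$ and $x_0$, this inequality holds on $[x_0,\infty)$. Then $-L$ becomes positive and grows exponentially, contrary to $|L|\le Cq$ and (19). Thus $L>0$ for all $g\in\mathcal K$. Compactness of $\mathcal K_1$ now gives
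$$
L\asymp q. \tag{25}
$$

**Step 4: $q$ is bounded away from zero and infinity.** Fix $g\in\mathcal K$ and put $h=-\ln L$. This function is continuous and nondecreasing, and $h(x)=o(x)$ as $x\to\infty$ by (19) and (25). From (21), (25) and Jensen's inequality,
$$
\psi\{t+h(x)-h(x-t)-C\}\le\psi(t)+\mathrm E_t\{h(x+V_1^-)-h(x)\}+C. \tag{26}
$$

Let $t\ge1$ be admissible, let $x_0\in\mathbb R$, and put $\theta=\{h(x_0)-h(x_0-t)\}/(2t)$. By (13) and (25), $\theta\le C$. Suppose that $\theta>0$, and let $x$ maximize $h(z)-\theta z$ over $z\ge x_0-t$. For $z\in[x_0-2t,x_0-t]$,
$$
h(z)-\theta z\le h(x_0-t)-\theta(x_0-2t)=h(x_0)-\theta x_0 .
$$
So $x$ is also a maximizer over $z\ge x_0-2t$, a range that contains $x-t$. It follows that
$$
h(x)-h(x-t)\ge\theta t,\qquad h(x+s)-h(x)\le\theta s\quad(s\ge0).
$$
Insert these bounds in (26), and use (17) and (18). Either $\theta t\le C$, or
$$
\lambda(\theta t-C)\le\rho_1\lambda\theta t+C .
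$$
Since $\lambda\ge\gamma/4$ and $\rho_1<1$, in both cases $\theta t$ is bounded by a constant independent of $t$ and $x_0$. Thus $h(x_0)-h(x_0-t)\le C$ for all $x_0$ and for arbitrarily large $t$. Hence $h$ is bounded, and so is $\ln q$.

**Step 5: $L$ is constant.** Let $\kappa a_-$ and $\kappa a_+$ be the limits of $L$ at $-\infty$ and $+\infty$, so that $0<a_+\le a_-<\infty$. If $x_n\to\pm\infty$, a subsequence of $e^{x_n}g(x_n+\cdot)$ converges in $\mathcal K$. The function $L$ of the limit is identically $\kappa a_\pm$, so (24) applies to that limit. Consequently,
$$
q_i(x)\to a_\pm\quad\text{as }x\to\pm\infty,\qquad i=1,2 .
$$

Suppose that $a_+<a_-$, and put $s_0=\frac12\ln(a_-/a_+)>0$. We average (14) over $x\in[x_0,x_0+n]$. Since $L\ge\kappa a_+$, (23) shows that every average of $q$ over an interval of length $n$ is at least $a_+-C/n$. With $l=D-t\ge0$, the integrand on the left of (14) equals
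$$
Y_1\big[(1-e^{-l})q(x-V_1)+e^{-l}\{q(x-V_1)-q(x-V_1+l)\}\big].
$$
The average of the difference in braces is at most $Cl/n$ in absolute value, and $le^{-l}\le1-e^{-l}$. So the averaged left-hand side of (14) is at least $(a_+-C/n)b_0(t)$, with $C$ independent of $n$, $x_0$ and $t$.

The right-hand side of (14) equals $q_1(x)\,b_0[t+\ln\{q_2(x-t)/q_1(x)\}]$. Given $\varepsilon>0$ and $n$, choose $x_0$ large. For all sufficiently large $t$, this expression is at most $(a_++\varepsilon)b_0(t+s_0)$ throughout $[x_0,x_0+n]$. Letting $t\to\infty$, and then $n\to\infty$ and $\varepsilon\to0$, we obtain
$$
\liminf_{t\to\infty}\frac{b_0(t+s_0)}{b_0(t)}\ge1 .
$$
This contradicts the exponential bound in (15). Hence $a_+=a_-$, the function $L$ is constant, and $\Delta\equiv0$. The lemma follows from (24). $\Box$
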